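\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{The $H$-property of Graphons Beyond the Zero-One Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability $P_n$ that a graph on $n$ nodes sampled from a graphon has a Hamiltonian decomposition, that is, a cover of its nodes by disjoint directed cycles. To an arbitrary graphon we attach a set of tight functions and a Gaussian probability $\gamma$. We prove that $P_n\to0$ if $\gamma=0$. If $\gamma>0$, then $P_n$ is asymptotically, to any prescribed accuracy, a product of two factors: the probability that all small sets of nodes satisfy Hall's condition, and the probability that a Gaussian process on the tight functions stays above deterministic shifts. In general these factors depend on $n$ and are not in closed form. We evaluate them under explicit hypotheses. If the graphon is bounded below on its support, and the support is any union of squares of a fixed size, then $P_n\to\gamma$. This contains the known limits for step-graphons and yields an arcsine law. If the first factor stays bounded away from zero, and the tight functions are finite in number and satisfy a non-crowding condition, then the shifts appear at a sharp square-root threshold. Unlike for step-graphons, the limit of $P_n$ can depend on the values of the graphon on its support, and can fail to exist, even when all degrees are bounded below.
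\end{abstract}

\section{Introduction}\label{sec:intro}

Graphons arose as limits of dense graph sequences~\cite{LS}, and they now serve as a standard model for large inhomogeneous networks. In structural system theory, one asks whether a network drawn from such a model can sustain a given property. For stability~\cite{Bel13} and for ensemble controllability~\cite{Chen21}, the answer hinges on the existence of a Hamiltonian decomposition. We write $P_n$ for the probability that a sample on $n$ nodes has one. The graphon has the $H$-property if $P_n\to1$.

Belabbas, Chen and Ba\c{s}ar gave necessary conditions for a step-graphon to have the $H$-property~\cite{BCB1}. In~\cite{BCB2}, they proved that a line graphon has it when its concentration vector lies in the relative interior of its edge polytope, and they exhibited a borderline line graphon with $P_n\to1/2$. The first of these two results was extended to all step-graphons by Belabbas and Chen~\cite{BC}. The second was extended by Gao and Chen~\cite{GC}, who expressed the limit for borderline step-graphons as a Gaussian probability that depends only on the support. Directed step-graphons are treated in~\cite{Chen25,Bel26}, and rates of convergence in~\cite{GHC}.

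Beyond step-graphons, conditions for the $H$-property were studied in~\cite{BC2}. Garbe, Hladk\'y and Piga~\cite{GHP} characterized the graphons whose samples have a Hamilton cycle with probability tending to one, building on the work of Hladk\'y and Viswanathan~\cite{HV} on connectivity. The law of the number of isolated nodes was obtained in~\cite{GKP} under a decorrelation condition. To our knowledge, the asymptotic value of $P_n$ between zero and one has so far been determined only for step-graphons.

In this paper we address that question for arbitrary graphons. Theorem~\ref{thm:main} makes no assumption on the graphon. It splits $P_n$ into a local factor and a Gaussian factor. The latter involves shifts, which have no counterpart for step-graphons. The local factor and the shifts are defined through the sample of size $n$, and we do not have closed forms for them in general. Theorem~\ref{thm:explicit} evaluates them under explicit conditions on the graphon, and both results of~\cite{BCB2} are special cases.

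Several ideas are borrowed. Our admissible functions are the half-integral vertex covers of graphons studied in~\cite{DH}; see also~\cite{HHP}. Linearizing an optimization problem by a dual solution, while leaving the centering unspecified, follows del Barrio and Loubes~\cite{dBL} in optimal transport. The principle that an event decided by few queries is nearly uncorrelated with linear statistics appears in O'Donnell and Servedio~\cite{OS}.

Section~\ref{sec:H} recalls the model. Section~\ref{sec:objects} introduces the objects that govern $P_n$ and states the results. Section~\ref{sec:proofs} contains the proofs, followed by several borderline examples. Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{The $H$-property}\label{sec:H}

A graphon is a measurable function $W:[0,1]^2\to[0,1]$ with $W(x,y)=W(y,x)$. We denote Lebesgue measure by $\mu$, and put
\[
d(x):=\int_0^1W(x,y)\dd y,\qquad \omega(t):=\mu\{x: d(x)\le t\}.
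\]

\noindent{\bf Sampling procedure:} The graph $G_n\sim W$ has a set $V$ of $n$ nodes and is drawn in two steps.
\begin{enumerate}
\item Each node $v$ receives an independent uniform {\em coordinate} $y_v\in[0,1]$.
\item Given the coordinates, each pair of distinct nodes $u,v$ is joined independently with probability $W(y_u,y_v)$.
\end{enumerate}
We write $V_E$ for the set of nodes with coordinate in $E\subseteq[0,1]$, and $N(S)$ for the set of nodes with a neighbor in $S\subseteq V$. A function $f$ on $[0,1]$ is also read as a function on $V$, through $f(v):=f(y_v)$. For a function $g$ on $V$, we set $\Sigma g:=\sum_vg(v)$ and $|g|_1:=\sum_v|g(v)|$. Norms on $[0,1]$ are written $\|\cdot\|_p$. An event holds {\em a.a.s.}\ if its probability tends to one.

\medskip
\noindent{\bf $H$-property:} Let $\vec G_n$ be the digraph containing both orientations of each edge of $G_n$. A {\em Hamiltonian decomposition} is a family of disjoint directed cycles of $\vec G_n$ covering $V$; cycles of length two are allowed. Let $\cH_n$ be the event that one exists, and let $P_n:=\P(\cH_n)$.

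\begin{definition}[$H$-property~\cite{BCB1}]
The graphon $W$ has the {\bf $H$-property} if $P_n\to1$.
\end{definition}

A labeling $g:V\to\{-1,0,1\}$ is {\em admissible} if $g(u)+g(v)\ge0$ on every edge. We use the following form of Hall's theorem.

\begin{lemma}\label{lem:hall}
The deficiency $\df(G_n):=\max_{S\subseteq V}(|S|-|N(S)|)$ equals the maximum of $-\Sigma g$ over admissible labelings $g$. It vanishes if and only if $\cH_n$ holds.
\end{lemma}

\begin{proof}
For every $S$, the labeling $\one_{N(S)}-\one_S$ is admissible. Conversely, if $g$ is admissible, then $N(\{g=-1\})\subseteq\{g=1\}$. This proves the first claim. A Hamiltonian decomposition is a permutation of $V$ sending each node to a neighbor, so the second claim is Hall's theorem.
\end{proof}

\section{Graphons and associated objects}\label{sec:objects}

\subsection{Tight functions and the Gaussian value}

We begin with the object that replaces the supporting hyperplanes of the edge polytope. Functions that agree almost everywhere are identified.

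\begin{definition}[Tight functions]
A measurable $f:[0,1]\to\{-1,0,1\}$ is {\bf admissible} if $f(x)+f(y)\ge0$ for almost every $(x,y)$ with $W(x,y)>0$. It is {\bf tight} if, in addition, $f\neq0$ and $\int f=0$. We denote the set of tight functions by $\cT$, and put $\cT_0:=\cT\cup\{0\}$.
\end{definition}

Each admissible function is almost surely an admissible labeling of $G_n$. For bounded $h$, let
\[
\xi_n(h):=n^{-1/2}\Big(\Sigma h-n\int h\Big).
\]
Let $\xi$ be the centered Gaussian process on $L^2[0,1]$ with covariance $\E\,\xi(h)\xi(h')=\langle h,h'\rangle$. On any finite set of tight functions, $\xi_n$ converges in law to $\xi$.

\begin{definition}[Gaussian value]
If some admissible function has a negative integral, the {\bf Gaussian value} of $W$ is $\gamma:=0$. Otherwise, it is
\[
\gamma:=\inf_{F\subseteq\cT\text{ finite}}\P\big(\xi(f)\ge0\text{ for all }f\in F\big).
\]
\end{definition}

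The number $\gamma$ depends only on the support of $W$.

\subsection{The local factor and the shifts}

Assume that $\gamma>0$. Let $\tau:=\inf_{f\in\cT}\|f\|_1$, with $\tau:=1$ if $\cT$ is empty. We will show that $\tau>0$.

\begin{definition}[Local factor]
Let $\cL_n$ be the event that $|N(S)|\ge|S|$ for all $S\subseteq V$ with $|S|\le\tau n/4$. The {\bf local factor} is $\pi_n:=\P(\cL_n)$.
\end{definition}

On a finite sample, the sum of a tight function can sometimes be lowered by changing a few labels. The next object measures by how much.

\begin{definition}[Gain and shift]
For $f\in\cT$ and $\eps>0$, the {\bf gain} is
\[
R_n(f,\eps):=\max\{\Sigma(f-g): g\text{ an admissible labeling},\ |g-f|_1\le\eps n\}.
\]
The {\bf shift} $b_n(f,\eps)\ge0$ is the smallest median of $R_n(f,\eps)/\sqrt n$.
\end{definition}

Since $\cT$ may be uncountable, we discretize it.

\begin{definition}[Net]
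Let $0<\eta<1/4$. An {\bf $\eta$-net} is a finite family of pairs $(f_i,\eps_i)\in\cT\times(0,\infty)$ such that the open $L^1$-balls with centers $f_i$ and radii $\eps_i/2$ cover $\cT$, and
\[
\sum_i\exp(-\eta^2/\eps_i)\le\eta.
\]
\end{definition}

The last inequality forces $\eps_i\le\eta^2$. If $\cT$ is finite, then $\cT$ itself, with any sufficiently small common $\eps$, is an $\eta$-net.

\subsection{Conditions and main results}

\begin{theorem}\label{thm:main}
Let $W$ be an arbitrary graphon. If $\gamma=0$, then $P_n\to0$. If $\gamma>0$, then $\tau>0$, $\eta$-nets exist for all $\eta\in(0,1/4)$, and $P_n\le\pi_n\gamma+o(1)$. In this case there is also a constant $C=C(W)$ such that every $\eta$-net satisfies
\begin{equation}\label{eq:product}
\limsup_{n\to\infty}\Big|P_n-\pi_n\,\P\big(\xi(f_i)\ge b_n(f_i,\eps_i)\text{ for all }i\big)\Big|\le C\eta
\end{equation}
and, with $\triangle$ denoting symmetric difference,
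\begin{equation}\label{eq:event}
\limsup_{n\to\infty}\P\Big(\cH_n\,\triangle\,\big(\cL_n\cap\{\xi_n(f_i)\ge b_n(f_i,\eps_i)\text{ for all }i\}\big)\Big)\le C\eta.
\end{equation}
\end{theorem}

To evaluate the two factors, we need some more notation. For $f\in\cT$, let
\[
W_f(x,y):=W(x,y)\one_{\{f(x)+f(y)=0\}},\qquad d_f(x):=\int_0^1W_f(x,y)\dd y,
\]
and let $L_f(t):=\{x: f(x)\ge0,\ d_f(x)\le t\}$ and $\omega_f(t):=\mu(L_f(t))$. All asymptotics in $t$ refer to $t\to0$. We consider four conditions.

\medskip
\noindent{\bf Condition 1:} $\omega(t)=o(t)$.

\medskip
\noindent{\bf Condition 2:} $\omega(t)/t\to c\in(0,\infty)$, and $W(x,y)\le Kd(x)$ almost everywhere for some constant $K$.

\medskip
\noindent{\bf Condition 3:} There are $p,\delta>0$ and a set $U\subseteq(0,1)^2$, which is an arbitrary union of open axis-parallel squares of side $\delta$, such that $W\ge p$ almost everywhere on $U$ and $W=0$ almost everywhere off $U$.

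\medskip
\noindent{\bf Condition 4:} The set $\cT$ is finite, and each $f\in\cT$ is {\em uncrowded}: there are $\delta>0$ and $\theta\in(0,1)$ such that, with $0/0:=0$,
\begin{equation}\label{eq:uncrowded}
\int_{L_f(\delta)}\frac{W_f(x,y)}{d_f(x)}\dd x\le\theta\quad\text{for almost every }y.
\end{equation}

Condition~1 is the degree condition of~\cite{HV}, which rules out isolated nodes. Inequality~\eqref{eq:uncrowded} says that the points with small $d_f$ do not compete for the same neighbors. When $\gamma>0$, we will see that $\omega_f(0)=0$, so \eqref{eq:uncrowded} holds whenever $W_f(x,y)/d_f(x)$ is bounded.

\begin{theorem}\label{thm:explicit}
Let $W$ be a graphon with $\gamma>0$.
\begin{enumerate}
\item We have $\pi_n\to1$ if and only if Condition~1 holds. Under Condition~2, $\pi_n\to e^{-c}$.
\item Under Condition~3, $P_n\to\gamma$.
\item Assume Condition~4 and $\liminf\pi_n>0$. Let $\omega^*:=\max_{f\in\cT}\omega_f$, with $\omega^*:=0$ if $\cT$ is empty. Then
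\begin{align*}
P_n-\pi_n\gamma\to0&\iff\omega^*(t)=o(\sqrt t),\\
\liminf P_n>0&\iff\omega^*(t)=O(\sqrt t).
\end{align*}
Moreover, $P_n\to0$ if $\omega^*(t)/\sqrt t\to\infty$.
\end{enumerate}
\end{theorem}

Every step-graphon satisfies Condition~3, so $P_n\to\gamma$ for all of them. Suppose, as in~\cite{BCB2,BC}, that the edge polytope has full rank and contains the concentration vector in its relative interior. An admissible function that is constant on blocks is a linear functional that is nonnegative on the polytope, so it is zero or has a positive integral. Every admissible function dominates such a function, namely its blockwise essential infimum. Hence $\gamma=1$, which recovers the $H$-property of these graphons.

More generally, the two theorems show that the $H$-property is equivalent to $\gamma=1$ together with Condition~1. This special case is the analogue for decompositions of the theorem in~\cite{GHP}, and we do not claim it as new. The next result concerns the remaining graphons as well. Its first item shows that a zero-one law is restored once the coordinates are revealed.

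\begin{corollary}\label{cor:general}
Let $W$ be a graphon.
\begin{enumerate}
\item Under Condition~1, the distance from $\P(\cH_n\mid(y_v)_{v\in V})$ to $\{0,1\}$ tends to zero in probability.
\item We have $\liminf P_n>0$ if and only if $\gamma>0$, $\liminf\pi_n>0$ and $\E\df(G_n)=O(\sqrt n)$.
\end{enumerate}
\end{corollary}

\section{The probability of a Hamiltonian decomposition}\label{sec:proofs}

By Lemma~\ref{lem:hall}, the event $\cH_n$ almost surely forces $\Sigma f\ge0$ for each admissible function $f$. If $\gamma=0$, the law of large numbers or the central limit theorem therefore gives $P_n\to0$. {\em All lemmas in this section assume that $\gamma>0$.} In particular, every admissible function then has a nonnegative integral.

\subsection{On tight functions}

We first show that a labeling with a small sum is close to $\cT_0$.

\begin{lemma}\label{lem:stability}
The set $\cT_0$ is compact in $L^1$. Suppose that finitely many open $L^1$-balls, with centers $f_i\in\cT_0$ and radii $r_i$, cover $\cT_0$. Then a.a.s.\ every admissible labeling $g$ with $\Sigma g\le n^{2/3}$ satisfies $|g-f_i|_1<r_in$ for some $i$.
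\end{lemma}

\begin{proof}
Let $0\le s\le t\le1$ be measurable functions such that
\begin{equation}\label{eq:st}
\iint s(x)t(y)W(x,y)\dd x\dd y=0,\qquad\int(1-s-t)\le0.
\end{equation}
Then $f:=1-\one_{\{s>0\}}-\one_{\{t>0\}}$ is admissible, and $0\le\int f\le\int(1-s-t)\le0$. Hence $s$ and $t$ are indicator functions, and $f=1-s-t\in\cT_0$.

Given a sequence $h_j\in\cT_0$, pass to a subsequence along which $\one_{\{h_j=-1\}}$ and $\one_{\{h_j\le0\}}$ have weak limits $s$ and $t$ in $L^2$. These satisfy~\eqref{eq:st}, because $W$ defines a compact operator. Weak convergence of indicators to an indicator implies convergence in $L^1$. This proves compactness.

For the second claim, realize the $G_n$ as nested subgraphs of one infinite sample. Let $\mathcal B$ be the countable algebra generated by the dyadic intervals and the level sets of the $f_i$. Let $W_k$ be dyadic step functions converging to $W$ in $L^1$. Almost surely, the following hold:
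\begin{enumerate}
\item[(a)] $|V_E|/n\to\mu(E)$ for all $E\in\mathcal B$;
\item[(b)] $n^{-2}\sum_{u\ne v}|W-W_k|(y_u,y_v)\to\|W-W_k\|_1$ for all $k$;
\item[(c)] uniformly in $S,T\subseteq V$, the number of adjacent pairs $(u,v)\in S\times T$ is $\sum_{u\in S,v\in T,u\ne v}W(y_u,y_v)+o(n^2)$.
\end{enumerate}
Items (a) and (b) are the strong laws for sums and for U-statistics. Item (c) follows from Hoeffding's inequality, a union bound over the $4^n$ pairs of sets, and the Borel--Cantelli lemma.

Fix such an outcome, and suppose that there are counterexamples $g_n$ for infinitely many $n$. Put $S_n:=\{g_n=-1\}$ and $T_n:=\{g_n\le0\}$. Along a subsequence, $|S_n\cap V_E|/n$ and $|T_n\cap V_E|/n$ converge for all $E\in\mathcal B$. The limits are additive and bounded by $\mu(E)$, so they have densities $0\le s\le t\le1$. No edge joins $S_n$ to $T_n$. By (b) and (c), $\iint s(x)t(y)W_k(x,y)\le\|W-W_k\|_1$ for all $k$. Also, $\int(1-s-t)=\lim\Sigma g_n/n\le0$. Thus~\eqref{eq:st} holds, $s$ and $t$ are indicators, and $f:=1-s-t\in\cT_0$. It follows that $|g_n-f_i|_1/n\to\|f-f_i\|_1$ for each $i$. One of these limits is smaller than $r_i$, a contradiction.
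\end{proof}

The next lemma uses Talagrand's majorizing measure theorem~\cite[Chapter~2]{Tal} in the following form. If $T\subseteq L^2$ is nonempty and $\E\max_{f\in F}\xi(f)$ is bounded over the nonempty finite sets $F\subseteq T$, then there are sets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ and
\begin{equation}\label{eq:talagrand}
\sup_{f\in T}\ \sum_{k\ge0}2^{k/2}\min_{h\in T_k}\|f-h\|_2<\infty.
\end{equation}

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item We have $\tau>0$, and $\cT$ is compact.
\item For every $\eta\in(0,1/4)$, there is an $\eta$-net.
\item There is $C_0>0$ such that $\P(|\min_i(\xi(f_i)-c_i)|\le s)\le C_0s$ for all finite families $(f_i,c_i)\in\cT\times\mathbb R$ and all $s>0$.
\item For each $b>0$, the probability $\P(\xi(f)\ge b\text{ for all }f\in F)$ is bounded away from zero over finite sets $F\subseteq\cT$.
\end{enumerate}
\end{lemma}

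\begin{proof}
We may assume that $\cT$ is nonempty.

{\em Item 1.} Suppose that $f_j\in\cT$ and $\|f_j\|_1\to0$. The measures of the supports tend to zero, so $f_j/\|f_j\|_2\to0$ weakly in $L^2$. For any $k$, we can therefore select $k$ of these unit vectors with Gram matrix arbitrarily close to the identity. This gives $\gamma\le2^{-k}$ for all $k$, a contradiction. Thus $0$ is isolated in the compact set $\cT_0$.

{\em Item 2.} For finite nonempty $F\subseteq\cT$, the variable $M:=\max_{f\in F}\xi(f)$ has variance at most one, by the Gaussian Poincar\'e inequality. By symmetry, $\P(M\le0)\ge\gamma$. Chebyshev's inequality gives $\E M\le\gamma^{-1/2}$, so~\eqref{eq:talagrand} applies to $\cT$. Since $\|f-h\|_1\le\|f-h\|_2^2$ on $\cT$, we obtain $2^k\min_{h\in T_k}\|f-h\|_1\to0$ for each $f\in\cT$. Choose $k_0$ with $\sum_{k\ge k_0}2^{2^k}e^{-2^k}\le\eta$, and take all pairs $(h,\eta^22^{-k})$ with $h\in T_k$ and $k\ge k_0$. The corresponding balls of half radius cover $\cT$, and a finite subcover is an $\eta$-net.

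{\em Item 3.} The open sets $\{f:\langle f,h\rangle>\tau/2\}$, for $h\in\cT$, cover $\cT$. Fix a finite subcover. It suffices to treat the minimum over the $f_i$ lying in one of its sets. Put $e:=h/\|h\|_2$, and condition on the restriction of $\xi$ to $e^\perp$. The minimum is then an increasing function of the standard normal variable $\xi(e)$, with slope at least $\tau/2$. It lies in $[-s,s]$ with probability at most $4s/\tau$.

{\em Item 4.} Put $s_0:=\gamma/(2C_0)$. By item~3, every convex combination $h$ of tight functions satisfies $\P(\xi(h)\ge s_0)\ge\gamma/2$, whence $\|h\|_2^2\ge s_0^2\gamma/2$. The point $h_0$ of least norm in the closed convex hull of $\cT$ is therefore nonzero. The function $h_1:=bh_0/\|h_0\|_2^2$ satisfies $\langle h_1,f\rangle\ge b$ on $\cT$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\gamma\le\P\big(\xi(f)+\langle h_1,f\rangle\ge b\ \ \forall f\in F\big)\le e^{\|h_1\|_2^2/2}\,\P\big(\xi(f)\ge b\ \ \forall f\in F\big)^{1/2}.\qedhere
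\]
\end{proof}

\subsection{Concentration of the gain}

We replace the constraint in the definition of the gain by a penalty:
\[
Z_n(f,\eps):=\max_{g\text{ admissible}}\Big\{\Sigma(f-g)-2\big(|g-f|_1-\eps n\big)_+\Big\}.
\]
The objective is zero at $g=f$, and it is negative when $|g-f|_1>2\eps n$. Hence, almost surely, every maximizer satisfies $|g-f|_1\le2\eps n$ and $\Sigma g\le\Sigma f$. It follows that
\begin{equation}\label{eq:sandwich}
Z_n(f,\eps/2)\le R_n(f,\eps)\le Z_n(f,\eps).
\end{equation}
The next lemma bounds the fluctuations of $Z_n$ on the scale $\sqrt{\eps n}$. There is no logarithmic loss in $\eps$, which is what permits a union bound over a net.

\begin{lemma}\label{lem:concentration}
Let $f\in\cT$, $0<\eps\le1$ and $Z:=Z_n(f,\eps)$. For every $s>0$,
\[
\limsup_{n\to\infty}\P\big(|Z-\E Z|\ge s\sqrt n\big)\le2\exp\Big(-\frac{s^2}{1280\,\eps}\Big).
\]
\end{lemma}

\begin{proof}
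Let $U_{vu}$ be independent uniform variables indexed by ordered pairs of nodes. Join $u$ and $v$ if the fractional part of $U_{uv}+U_{vu}$ is less than $W(y_u,y_v)$. Then $Z$ is a function of the independent variables $X_v:=(y_v,(U_{vu})_u)$. Resampling $X_v$ replaces $v$ by a {\em fresh node}, with a new coordinate and new edges. Let $Z^{(v)}$ be the resulting value of $Z$. The fresh node can always be labeled $1$, so $|Z-Z^{(v)}|\le8$. Put
\[
Q:=\sum_v\E\big[(Z-Z^{(v)})_+^2\mid(X_u)_{u\in V}\big]\le64n.
\]

\noindent{\em Step 1: a.a.s.\ $Q\le320\eps n$.} Choose $\delta\in(0,\eps/16]$ with $\delta\log(e/\delta)<\eps/64$. For $S\subseteq V$ and a measurable set $E$, let $q(S,E)$ be the conditional probability that a fresh node has its coordinate in $E$ and a neighbor in $S$. For fixed $E$, a.a.s.\ all sets $S$ satisfy
\begin{equation}\label{eq:fresh}
|S|\le\delta n\ \text{ and }\ |N(S)\cap V_E|\le\delta n\quad\Longrightarrow\quad q(S,E)\le\eps/4.
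\end{equation}
Indeed, given the coordinates of $S$, the other nodes belong to $N(S)\cap V_E$ independently with probability $q(S,E)$. By Chernoff's bound, a given $S$ violates~\eqref{eq:fresh} with probability at most $e^{-\eps n/64}$. There are at most $(e/\delta)^{\delta n}$ sets to consider.

Cover $\cT_0$ by finitely many open balls of radius $\delta$ centered in $\cT_0$, and let $g$ be a maximizer for $Z$. Since $\Sigma g\le\Sigma f\le n^{2/3}$ a.a.s., Lemma~\ref{lem:stability} provides a center $f'$ with $|g-f'|_1<\delta n$. By the law of large numbers, applied to each center, a.a.s.\ $\|f-f'\|_1\le2\eps+2\delta$.

Consider a fresh node with coordinate $y$, labeled $a:=f'(y)$. We say that it is in conflict with a neighbor $u$ if $g(u)+a<0$. Since $f'$ is admissible, almost surely this can only happen if $a\in\{-1,0\}$ and $u$ belongs to
\[
S_a:=\{u: g(u)<f'(u),\ g(u)+a<0\}.
\]
We have $|S_a|\le\delta n$. Every $w\in N(S_a)$ with $f'(w)=a$ has $g(w)>f'(w)$, so there are at most $\delta n$ such nodes. Apply~\eqref{eq:fresh} to the finitely many level sets of the centers. It shows that the fresh node has a conflict with probability at most $\eps/2$. If it is labeled $f(y)$ instead, this probability is at most $\eps/2+\|f-f'\|_1\le3\eps$.

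If $g(v)=f(v)$ and the fresh node labeled $f(y)$ has no conflict, then $Z^{(v)}\ge Z$. Thus $Q\le64(2\eps n+3\eps n)$ a.a.s., as claimed.

\smallskip
\noindent{\em Step 2: the entropy method.} Write $\operatorname{Ent}(Y):=\E Y\log Y-\E Y\log\E Y$. Entropy is subadditive over independent variables~\cite[Chapter~4]{BLM}, and $\operatorname{Ent}(Y)\le\operatorname{Cov}(Y,\log Y)$ by Jensen's inequality. Therefore, for all real $\lambda$,
\[
\operatorname{Ent}(e^{\lambda Z})\le\sum_v\E\Big[\lambda(Z-Z^{(v)})_+\big(e^{\lambda Z}-e^{\lambda Z^{(v)}}\big)\Big]\le\lambda^2e^{8|\lambda|}\,\E\big[Qe^{\lambda Z}\big].
\]
Let $|\lambda|\le\lambda_0:=s/(640\eps\sqrt n)$. The bounded differences inequality gives $\E e^{2\lambda(Z-\E Z)}=O(1)$, while $\E e^{\lambda(Z-\E Z)}\ge1$. By Step~1 and the Cauchy--Schwarz inequality, uniformly in this range,
\[
\E[Qe^{\lambda Z}]\le(320\eps+o(1))\,n\,\E e^{\lambda Z}.
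\]
The derivative of $\lambda^{-1}\log\E e^{\lambda(Z-\E Z)}$ is $\operatorname{Ent}(e^{\lambda Z})/(\lambda^2\E e^{\lambda Z})$. Integrating from zero yields $\log\E e^{\lambda(Z-\E Z)}\le(320\eps+o(1))n\lambda^2$. Markov's inequality at $\lambda=\pm\lambda_0$ finishes the proof.
\end{proof}

\subsection{Small sets}

We now show that $\cL_n$ is asymptotically independent of $\xi_n$. Note that $\omega(0)=0$, since $-\one_{\{d=0\}}$ is admissible. Let $V^\delta:=V_{\{d\le\delta\}}$, and let $\cL_n^\delta$ be the event that $|N(S)|\ge|S|$ for all $S\subseteq V^\delta$.

\begin{lemma}\label{lem:low}
If $\delta>0$ and $\omega(\delta)<\tau/4$, then $\P(\cL_n\triangle\cL_n^\delta)\to0$.
\end{lemma}

\begin{proof}
A.a.s.\ $|V^\delta|\le\tau n/4$, in which case $\cL_n$ implies $\cL_n^\delta$. Conversely, suppose that $|N(S)|<|S|\le\tau n/4$. Then $g:=\one_{N(S)}-\one_S$ has $\Sigma g<0$ and $|g|_1<\tau n/2$. Apply Lemma~\ref{lem:stability} with balls of radius $\min(\delta/2,\tau/4)$. A.a.s.\ all nonzero centers have $|f_i|_1>3\tau n/4$, so the center close to $g$ is $0$, and $|g|_1<\delta n/2$. The set $\{g=-1\}$ violates Hall's condition, and its nodes have fewer than $\delta n/2$ neighbors. By Chernoff's bound, a.a.s.\ all such nodes lie in $V^\delta$.
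\end{proof}

\begin{lemma}\label{lem:independence}
For fixed $f_1,\dots,f_k\in\cT$, and uniformly in $c_1,\dots,c_k\in\mathbb R$,
\[
\P\big(\cL_n\cap\{\xi_n(f_i)\ge c_i\ \ \forall i\}\big)=\pi_n\,\P\big(\xi(f_i)\ge c_i\ \ \forall i\big)+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to prove that every bounded $h$ with $\int h=0$ satisfies
\begin{equation}\label{eq:char}
\E\big[\one_{\cL_n}e^{\mathrm i\xi_n(h)}\big]=\pi_ne^{-\|h\|_2^2/2}+o(1).
\end{equation}
Indeed, L\'evy's continuity theorem then applies along every subsequence on which $\pi_n$ converges. The convergence of distribution functions is uniform because the limit has continuous marginals.

Fix a small $\delta>0$. Condition on the set $V^\delta$, on its coordinates and on the edges inside it. The other nodes $w_1,\dots,w_m$ have i.i.d.\ {\em marks} $\zeta_j:=(y_{w_j},N(\{w_j\})\cap V^\delta)$, whose law we denote by $\nu$. Call $J\subseteq V$ {\em matchable} if its nodes can be assigned distinct neighbors in $V^\delta$. The matchable sets form a matroid, called the transversal matroid~\cite{EF}. By Hall's theorem, $\cL_n^\delta$ holds if and only if its rank is $|V^\delta|$.

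Build a basis greedily. Start from a maximal matchable subset of $V^\delta$, examine $w_1,\dots,w_m$ in turn, and accept $w_j$ if the current set stays matchable. The {\em record} of step $j$ is $\zeta_j$ if $w_j$ is accepted, and a blank otherwise. The records determine whether $\cL_n^\delta$ holds. The records before step $j$ determine the set $D_j$ of marks that would be rejected at that step. At most $|V^\delta|$ nodes are accepted, so
\[
\E\sum_j(1-\nu(D_j))\le n\omega(\delta).
\]

Let $\zeta_j'$ be further independent marks with law $\nu$. Put $\tilde\zeta_j:=\zeta_j$ if both $\zeta_j$ and $\zeta_j'$ lie in $D_j$, and $\tilde\zeta_j:=\zeta_j'$ otherwise. Given all earlier marks and the record of step $j$, the mark $\tilde\zeta_j$ has law $\nu$. Hence the $\tilde\zeta_j$ are i.i.d.\ and independent of the sequence of records.

Let $\tilde y_j$ be the coordinate in $\tilde\zeta_j$, and let $\bar h$ be the average of $h$ on $\{d>\delta\}$. Let $h_\delta$ be equal to $h$ on $\{d\le\delta\}$ and to $\bar h$ elsewhere. Then
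\[
\Sigma h=\Sigma h_\delta+\sum_j\big(h(y_{w_j})-h(\tilde y_j)\big)+\sum_j\big(h(\tilde y_j)-\bar h\big).
\]
The first term has second moment $n\|h_\delta\|_2^2$. The second is a sum of martingale differences, the $j$th of which is nonzero with conditional probability at most $2(1-\nu(D_j))$. Its second moment is at most $8\|h\|_\infty^2n\omega(\delta)$. Given the records, the third term is a sum of $m$ centered i.i.d.\ variables, and $m/n\to1-\omega(\delta)$ in probability. After division by $\sqrt n$, its conditional law therefore tends to the centered normal law of variance $\|h-h_\delta\|_2^2$. As $\delta\to0$, both $\omega(\delta)$ and $\|h_\delta\|_2$ tend to zero. Together with Lemma~\ref{lem:low}, this proves~\eqref{eq:char}.
\end{proof}

\subsection{Arbitrary graphons}

We are now ready to combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\gamma=0$ was settled at the start of this section. Let $\gamma>0$. Lemma~\ref{lem:gauss} gives $\tau>0$ and the existence of nets. For each finite $F\subseteq\cT$, the event $\cH_n$ almost surely implies $\cL_n$ and $\xi_n\ge0$ on $F$. Lemma~\ref{lem:independence} thus gives $P_n\le\pi_n\gamma+o(1)$.

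Fix an $\eta$-net. Write $b_i:=b_n(f_i,\eps_i)$ and $Y_n:=\min_i(\xi_n(f_i)-b_i)$, an empty minimum being $+\infty$. By Lemma~\ref{lem:concentration}, each of $Z_n(f_i,\eps_i/2)$ and $Z_n(f_i,\eps_i)$ is within $36\eta\sqrt n$ of its mean, except with probability at most $2e^{-\eta^2/\eps_i}+o(1)$. For large $n$ this is less than $1/2$, so the medians are also within $36\eta\sqrt n$ of the means. By~\eqref{eq:sandwich}, outside an event of probability at most $4\eta+o(1)$,
\begin{equation}\label{eq:good}
Z_n(f_i,\eps_i/2)\le(b_i+72\eta)\sqrt n,\qquad Z_n(f_i,\eps_i)\ge(b_i-72\eta)\sqrt n\qquad\text{for all }i.
\end{equation}
Assume~\eqref{eq:good}. Assume also the conclusion of Lemma~\ref{lem:stability} for the balls of radii $\eps_i/2$ around the $f_i$, together with the ball of radius $\tau/4$ around $0$. If $\cL_n$ fails, then both events in~\eqref{eq:event} fail. Two cases remain.

\smallskip
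\noindent{\em Case 1: $\cH_n$ holds.} Every admissible labeling has a nonnegative sum, so $Z_n(f_i,\eps_i)\le\Sigma f_i=\sqrt n\,\xi_n(f_i)$ for all $i$. Hence $Y_n\ge-72\eta$.

\smallskip
\noindent{\em Case 2: $\cL_n$ holds and $\cH_n$ fails.} Take an admissible $g$ with $\Sigma g<0$. We cannot have $|g|_1<\tau n/4$, since $\{g=-1\}$ would then violate $\cL_n$. So $|g-f_i|_1<\eps_in/2$ for some $i$, and
\[
\sqrt n\,\xi_n(f_i)<\Sigma(f_i-g)\le Z_n(f_i,\eps_i/2).
\]
Hence $Y_n<72\eta$.

\smallskip
In both cases, the events $\cH_n$ and $\cL_n\cap\{Y_n\ge0\}$ can differ only if $|Y_n|\le72\eta$. The joint distribution function of the $\xi_n(f_i)$ converges uniformly. By item~3 of Lemma~\ref{lem:gauss}, $\P(|Y_n|\le72\eta)\le73C_0\eta+o(1)$. This proves~\eqref{eq:event}, and Lemma~\ref{lem:independence} then gives~\eqref{eq:product}.
\end{proof}

We record one consequence. By item~3 of Lemma~\ref{lem:gauss}, $\P(\xi(f_i)\ge s\ \forall i)\ge\gamma-C_0s$ for every net and every $s>0$. Letting $\eta\to0$ in~\eqref{eq:product}, we obtain
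\begin{equation}\label{eq:noshift}
\lim_{\eps\to0}\ \sup_{f\in\cT}\ \limsup_{n\to\infty}b_n(f,\eps)=0\quad\Longrightarrow\quad P_n=\pi_n\gamma+o(1),
\end{equation}
where the supremum is read as zero if $\cT$ is empty.

\subsection{Evaluating the two factors}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, item 1]
Assume Condition~1. Given $y_v$, the degree of $v$ is binomial, and it is at most $nd(y_v)/8$ with probability at most $e^{-nd(y_v)/8}$. By dominated convergence,
\[
n\int_0^1e^{-nd(x)/8}\dd x=\int_0^\infty e^{-u}\,n\omega(8u/n)\dd u\to0.
\]
So a.a.s.\ every node has degree larger than $nd(y_v)/8$. Choose $t_0>0$ with $\omega(t)\le t/48$ for $t\le t_0$. For $1\le k\le t_0n/8$, the probability that at least $k$ nodes satisfy $d(y_v)\le8k/n$ is at most $(en\omega(8k/n)/k)^k$. This is at most $2^{-k}$ and tends to zero for fixed $k$, so the sum over $k$ tends to zero. Thus a.a.s.\ every set of $k\le t_0n/8$ nodes contains a node of degree larger than $k$. Lemma~\ref{lem:low}, with $\delta$ small, gives $\pi_n\to1$.

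If Condition~1 fails, there are $a>0$, arbitrarily small $t$, and sets $E\subseteq\{d\le t\}$ with $\mu(E)=at$. Let $n:=\lfloor1/t\rfloor$. The probability that $V_E$ consists of a single isolated node is at least $nat(1-t-at)^{n-1}$, which tends to $ae^{-1-a}$. So $\pi_n\not\to1$.

Now assume Condition~2, and let $I_n$ be the number of isolated nodes. Then $I_n$ is asymptotically Poisson with mean $c$. This is a case of~\cite[Theorem~3.8]{GKP}; we include the short computation. The $k$th factorial moment of $I_n$ is
\[
\frac{n!}{(n-k)!}\int_{[0,1]^k}(1-D(x))^{n-k}\prod_{i<j}(1-W(x_i,x_j))\dd x,
\]
where $D(x):=1-\int\prod_i(1-W(x_i,z))\dd z$. We have $D(x)\ge\max_id(x_i)$ and
\[
0\le\sum_id(x_i)-D(x)\le K\sum_{i<j}d(x_i)d(x_j).
\]
Since $n\omega(u/n)\to cu$ and $\omega(t)=O(t)$, the moment tends to $(c\int_0^\infty e^{-u}\dd u)^k=c^k$. Thus $\P(I_n=0)\to e^{-c}$.

It remains to bound the probability that $I_n=0$ and $\cL_n^\delta$ fails. Let each node of $V^\delta$ in turn take its first unused neighbor outside $V^\delta$, if there is one. Let $B_v$ consist of $V^\delta$ and the nodes taken before the turn of $v$. Given the coordinates, $B_v$ is independent of the edges at $v$. We work on the a.a.s.\ event $|V^\delta|\le2\omega(\delta)n$. There,
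\[
\sum_{u\in B_v\setminus\{v\}}W(y_v,y_u)\le q_v:=4K\omega(\delta)\,nd(y_v).
\]
A non-isolated node $v$ that finds no partner has a neighbor in $B_v$ and none outside. This has conditional probability at most $q_v\exp(q_v-\sum_{u\ne v}W(y_v,y_u))$. Average over the other coordinates, using $e^{-w}\le1-w/2$ on $[0,1]$. For small $\delta$ and large $n$, the expected number of such nodes is at most
\[
4K\omega(\delta)\,n\int_0^1nd(x)e^{-nd(x)/4}\dd x=O(\omega(\delta)).
\]
By Lemma~\ref{lem:low}, letting $\delta\to0$ gives $\pi_n-\P(I_n=0)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, item 2]
Since $d>0$ almost everywhere, Condition~3 gives $d\ge p\delta$ almost everywhere. So $\pi_n\to1$, and we only need the hypothesis of~\eqref{eq:noshift}.

Below, $I$ ranges over the open intervals of length $\delta$ in $(0,1)$. Let $\mathcal V$ be the class of functions $h:(0,1)\to[-1,1]$ such that each set $\{h\ge a\}$ is a union of at most $1/\delta$ intervals. These functions have uniformly bounded variation, so they form a Donsker class~\cite[Example~19.11]{vdV}. In particular, for every $s>0$,
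\begin{equation}\label{eq:donsker}
\lim_{r\to0}\limsup_{n\to\infty}\P\Big(\sup\big\{|\xi_n(h-h')|: h,h'\in\mathcal V,\ \|h-h'\|_1\le r\big\}>s\Big)=0.
\end{equation}
Let $f\in\cT$. The function $x\mapsto\max_{I\ni x}\operatorname{ess\,inf}_If$ is admissible, lies in $\mathcal V$, and is at most $f$ almost everywhere. Its integral is nonnegative, so it equals $f$ almost everywhere. We may thus assume that $f\in\mathcal V$.

Split $[0,1]$ into $\lceil n^{3/4}\rceil$ equal intervals, called cells. A.a.s.\ every cell holds $(1+o(1))m$ nodes, where $m:=n^{1/4}$. We claim that a.a.s., for all cells $A,B$ with $A\times B\subseteq U$, an edge joins any two sets $S\subseteq V_A$ and $T\subseteq V_B$ that satisfy
\[
|S|/|V_A|+|T|/|V_B|>1.
\]
By symmetry, suppose that $|T|>|V_B|/2$, and put $k:=|S|\ge1$. Then $|V_B\setminus T|<4k$, so there are at most $n^{5k}$ choices of $(S,T)$ for given cells. Each choice spans no edge with probability at most $e^{-pkm/10}$. A union bound proves the claim.

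Let $g$ be admissible with $|g-f|_1\le\eps n$. Let $\bar g$ be the function whose value $\bar g_A$ on each cell $A$ is the average of $g$ on $V_A$. Since $g=1-\one_{\{g=-1\}}-\one_{\{g\le0\}}$, two applications of the claim give $\bar g_A+\bar g_B\ge0$ whenever $A\times B\subseteq U$. Define
\[
h(x):=\max_{I\ni x}\ \min_{\text{cells }A\subseteq I}\bar g_A.
\]
Then $h\in\mathcal V$, and $h(x)+h(y)\ge0$ on $U$. Moreover, $h$ is the average over $a\in(0,1]$ of the admissible functions $\one_{\{h\ge a\}}-\one_{\{h\le-a\}}$. Hence $\int h\ge0$.

If $h(x)\ge a>\bar g(x)$, then the cell of $x$ borders a maximal run of cells with $\bar g\ge a$, and this run has length at least $\delta/2$. For each $a$, there are at most $4/\delta$ such cells. Integrating over $a$, we obtain
\[
\Sigma h\le\Sigma\bar g+O(m)=\Sigma g+O(m),\qquad\int(h-\bar g)_+=o(1).
\]
Since $f$ is constant on all but boundedly many cells, $\|\bar g-f\|_1\le\eps+o(1)$. Using $\int(h-f)\ge0$, we get $\|h-f\|_1\le2\int(h-f)_+\le2\eps+o(1)$ and
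\[
\Sigma(f-g)\le\Sigma(f-h)+O(m)\le\sqrt n\,\xi_n(f-h)+O(n^{1/4}).
\]
These estimates are uniform in $g$, so~\eqref{eq:donsker} gives the hypothesis of~\eqref{eq:noshift}.
\end{proof}

The last item rests on two estimates for the shift.

\begin{lemma}\label{lem:shift}
Let $f\in\cT$. Then $\omega_f(0)=0$ and, for every $\eps>0$,
\[
b_n(f,\eps)\ge\tfrac18\sqrt n\,\omega_f\big(\tfrac1{8n}\big)-o(1).
\]
If $f$ satisfies~\eqref{eq:uncrowded}, there is a constant $K_f$ such that, for every $\eps<\delta/2$ and all large $n$,
\[
b_n(f,\eps)\le\frac{K_f}{\sqrt n}\int_0^n\omega_f(1/u)\dd u.
\]
\end{lemma}

\begin{proof}
For $a\in\{0,1\}$, lowering $f$ by one on $\{f=a,\ d_f=0\}$ preserves admissibility. These sets are therefore null, and $\omega_f(0)=0$. Call an edge $uv$ {\em tight} if $f(u)+f(v)=0$, and let $N_f(S)$ be the set of nodes joined to $S$ by a tight edge.

\smallskip
\noindent{\em Lower bound.} Choose $a\in\{0,1\}$ such that $E:=L_f(1/(8n))\cap\{f=a\}$ carries at least half the measure of $L_f(1/(8n))$. Put $S:=V_E$ and $k:=n\mu(E)=o(n)$. We may assume that $k\ge n^{1/4}$, as the bound is trivial otherwise. The labeling $g:=f-\one_S+\one_{N_f(S)}$ is admissible. For tight edges this follows as in Lemma~\ref{lem:hall}, and an edge with $f(u)+f(v)=1$ has at most one end in $S$. A.a.s.\ $3k/4\le|S|\le2k$. Since $\E|N_f(S)|\le k/8$, we have $|N_f(S)|\le k/2$ with probability at least $3/4$. So the median of $R_n(f,\eps)$ is at least $k/4$ for large $n$.

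\smallskip
\noindent{\em Upper bound.} Let $g$ be admissible with $|g-f|_1\le\eps n$, and put $S_j:=\{f-g\ge j\}$ for $j=1,2$. Then $g-f\ge j$ on $N_f(S_j)$, whence
\[
\Sigma(f-g)\le\sum_{j=1}^2\big(|S_j|-|N_f(S_j)|\big).
\]
The nodes of $S_1$ satisfy $f\ge0$ and lie on at most $\eps n<\delta n/2$ tight edges. A.a.s.\ all such nodes have their coordinates in $L_f(\delta)$. Thus a.a.s.\ $R_n(f,\eps)\le2D$, where $D$ is the maximum of $|S|-|N_f(S)|$ over $S\subseteq V_{L_f(\delta)}$.

Put $L:=L_f(\delta)\setminus L_f(1/n)$, and fix $\lambda\in(1,1/\theta)$. Let each $u\in V_L$ send the amount $\lambda/((n-1)d_f(y_u))$ along each of its tight edges. Let $\ell_u$ be the total sent by $u$, and $r_v$ the total received by $v$. For $S\subseteq V_L$ we have $\sum_{u\in S}\ell_u\le\sum_{v\in N_f(S)}r_v$. Therefore
\[
D\le|V_{L_f(1/n)}|+\sum_{u\in V_L}(1-\ell_u)_++\sum_{v\in V}(r_v-1)_+.
\]
Given $y_u$, the variable $\ell_u$ has mean $\lambda>1$ and variance at most $\lambda^2/((n-1)d_f(y_u))$. Given $y_v$, the variable $r_v$ has mean at most $\lambda\theta<1$ and variance at most
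\[
\frac{\lambda^2}{n-1}\int_L\frac{W_f(x,y_v)}{d_f(x)^2}\dd x.
\]
The inequality $(z-a)_+\le z^2/(4a)$, valid for $a>0$, now gives a constant $K'\ge1$ such that
\[
\E D\le n\omega_f(1/n)+K'\int_L\frac1{d_f}\le K'\int_{\{f\ge0\}}\min\Big(n,\frac1{d_f}\Big)\le K'\int_0^n\omega_f(1/u)\dd u.
\]
Markov's inequality turns this into the bound on the median.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, item 3]
We use $\cT$ itself as a net, with a common $\eps$ that tends to zero with $\eta$. The bounds of Lemma~\ref{lem:shift} do not depend on $\eps$, up to terms that vanish as $n\to\infty$. If $\omega^*(t)=o(\sqrt t)$, then the shifts tend to zero, and~\eqref{eq:noshift} applies. If $\omega^*(t)=O(\sqrt t)$, then the shifts are bounded, and~\eqref{eq:product} together with item~4 of Lemma~\ref{lem:gauss} gives $\liminf P_n>0$.

Suppose that $\omega^*(t)\ne o(\sqrt t)$. Since $\omega^*$ is monotone, there are $f\in\cT$ and $b>0$ such that the lower bound on $b_n(f,\eps)$ exceeds $b$ along a subsequence. The event that $\xi\ge0$ on $\cT$ is a cone of positive Gaussian measure in a finite-dimensional space. It has positive measure in every neighborhood of the origin. The extra requirement $\xi(f)\ge b$ thus lowers its probability strictly, and~\eqref{eq:product} shows that $P_n-\pi_n\gamma\not\to0$.

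If $\omega^*(t)/\sqrt t$ is unbounded, then the largest shift tends to infinity along a subsequence, and $P_n\to0$ along it. If $\omega^*(t)/\sqrt t\to\infty$, this holds along the whole sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Both items are immediate if $\gamma=0$, so let $\gamma>0$. Under Condition~1, $\cL_n$ holds a.a.s. By~\eqref{eq:event}, $\cH_n$ then agrees, up to probability $C\eta+o(1)$, with an event determined by the coordinates. As $\eta$ is arbitrary, item~1 follows.

Resampling a node changes $\df(G_n)$ by at most two. The bounded differences inequality gives $P_n\le\exp(-(\E\df(G_n))^2/(2n))$. Together with $P_n\le\pi_n$, this proves necessity in item~2. Conversely, $0\le R_n(f,\eps)\le\df(G_n)+\Sigma f$ and $\E\Sigma f=0$. All shifts are therefore at most $2\E\df(G_n)/\sqrt n$. Sufficiency follows from~\eqref{eq:product} and item~4 of Lemma~\ref{lem:gauss}, on taking $\eta$ small.
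\end{proof}

\subsection{Which limits occur in the borderline case?}

The borderline graphon of~\cite{BCB2} vanishes on $[0,1/2)^2$ and equals a constant $p>0$ elsewhere. We deform first its support and then its values. In the next proposition, the original graphon corresponds to $a=1/2$.

\begin{proposition}\label{prop:arcsine}
Let $0<a\le1/2$ and $p>0$. Suppose that $W\ge p$ on
\[
U_a:=\{(x,y): x+y>1\ \text{ or }\ \max(x,y)>1-a\},
\]
and that $W=0$ elsewhere. Then $P_n\to\frac1\pi\arcsin\sqrt{2a}$.
\end{proposition}

\begin{proof}
Condition~3 holds with $\delta=a$. Let $f$ be admissible. The set $U_a$ is closed under increasing either coordinate. So $f^\uparrow(x):=\operatorname{ess\,inf}_{(x,1)}f$ is admissible, nondecreasing, and at most $f$ almost everywhere. A nondecreasing function $\one_{(1-t,1]}-\one_{[0,s)}$, with $s+t\le1$, is admissible if and only if $s=0$ or $t\ge\max(s,a)$. Hence $\int f\ge0$, and the tight functions are exactly
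\[
f_t:=\one_{(1-t,1]}-\one_{[0,t)},\qquad a\le t\le1/2.
\]
Since $\langle f_s,f_t\rangle=2\min(s,t)$, the value $\gamma$ is the probability that a standard Brownian motion is nonnegative throughout $[2a,1]$. By L\'evy's arcsine law, $\gamma=\frac1\pi\arcsin\sqrt{2a}$. Item~2 of Theorem~\ref{thm:explicit} applies.
\end{proof}

We now keep the original support. Let $J_1:=[0,1/2)$ and $J_2:=[1/2,1]$. By the proof above, the only tight function is $f=\one_{J_2}-\one_{J_1}$, and $\gamma=1/2$. In the remaining examples, $W=0$ on $J_1^2$ and $W=1$ on $J_2^2$.

If $W(x,y)=2x$ on $J_1\times J_2$, then Condition~2 holds with $c=1$, and $L_f(t)$ is empty for small $t$. Theorem~\ref{thm:explicit} gives $P_n\to1/(2e)$. If the values depend on $y$ instead, the local factor tends to one and a shift can appear. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:values}
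Let $W(x,y)=w(y)$ on $J_1\times J_2$, where $w:J_2\to[0,1]$ satisfies $\mu\{w\le t\}=O(\sqrt t)$. Then
\[
P_n=\Phi(-\beta_n)+o(1),\qquad\text{where }\beta_n:=\sqrt n\int_{J_2}e^{-nw(y)/2}\dd y.
\]
\end{proposition}

\begin{proof}
The degree function is bounded below, so $\pi_n\to1$. Let $I_n$ count the nodes of $V_{J_2}$ with no neighbor in $V_{J_1}$. Given $n_1:=|V_{J_1}|$, it is binomial with parameters $n-n_1$ and $2\int_{J_2}(1-w)^{n_1}$. We have $n_1/n\to1/2$ in probability, and $\sqrt n\,\mu\{nw\le u\}=O(\sqrt u)$ uniformly in $n$. Hence $\beta_n$ is bounded, and $I_n/\sqrt n-\beta_n\to0$ in probability. Relabeling these $I_n$ nodes by $0$ shows that a.a.s.\ $R_n(f,\eps)\ge I_n$.

For the reverse bound, let $\delta$ be small and $\eps<\delta/4$. Put $L:=\{y\in J_2: w(y)\le\delta\}$ and $\theta:=\mu(L)+\delta$. Let $g$ be admissible with $|g-f|_1\le\eps n$, and put $T:=\{v\in V_{J_2}: g(v)\le0\}$. As in Lemma~\ref{lem:shift}, a.a.s.\ every such $T$ lies in $V_L$. Since $V_{J_2}$ is a clique, at most one of its nodes is labeled $-1$. Thus
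\[
\Sigma(f-g)\le1+|T|-|N_f(T)|.
\]
Match $V_L$ greedily into $V_{J_1}$. Then $|T|-|N_f(T)|$ is at most the number of unmatched nodes of $V_L$. We work on the a.a.s.\ event that $|V_L|\le\theta n$ and $n_1-|V_L|\ge n/4$. Given the coordinates, a node $v\in V_L$ has a neighbor in $V_{J_1}$ and yet stays unmatched with probability at most $\theta nw(y_v)e^{-nw(y_v)/4}$. The expected number of such nodes is $O(\theta\sqrt n)$. It follows that
\[
b_n(f,\eps)=\beta_n+O(\theta)+o(1).
\]
The variable $\xi(f)$ is standard normal. Letting $\delta$, $\eps$ and $\eta$ tend to zero in~\eqref{eq:product} completes the proof.
\end{proof}

Take $w(y)=(1-y)^\alpha$ with $\alpha>0$. The function $f$ is uncrowded, since $W_f(x,y)/d_f(x)\le2$ for $x\in J_2$. Theorem~\ref{thm:explicit} and Proposition~\ref{prop:values} give
\[
\lim_{n\to\infty}P_n=
\begin{cases}
1/2&\text{if }\alpha<2,\\
\Phi\big(-\sqrt{\pi/2}\,\big)&\text{if }\alpha=2,\\
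0&\text{if }\alpha>2.
\end{cases}
\]
For $w(y)=\min(1,\kappa(1-y)^2)$ with $\kappa>0$, the limit is $\Phi(-\sqrt{\pi/(2\kappa)})$. So every number in $[0,1/2]$ is the limit of $P_n$ for some graphon with this one support and with degrees bounded below.

Finally, let $w(y)=\kappa_j(1-y)^2$ for $1/(j+1)!<1-y\le1/j!$ and $j\ge2$, where $\kappa_j$ alternates between $1$ and $2$. Along $n=j!\,(j+1)!$, we have $\beta_n-\sqrt{\pi/(2\kappa_j)}\to0$. Hence $P_n$ does not converge.

\section{Conclusions}\label{sec:conclusions}

For every graphon, the probability of a Hamiltonian decomposition either tends to zero or splits asymptotically into a local factor and a shifted Gaussian factor. Under Condition~3, the limit is the Gaussian value $\gamma$, which extends the results for line graphons and step-graphons to supports with curved boundaries and a continuum of tight functions. Under Condition~4, and when the local factor stays bounded away from zero, the shifts can be ignored exactly when $\omega^*(t)=o(\sqrt t)$. The examples show that the shifts cannot be dispensed with, and that they need not converge. Evaluating the local factor and the shifts beyond the cases treated here remains open.

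\end{document}
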